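# A short proof of the banding rate for autocovariance matrices of a vector linear process

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bhattacharjee and Bose obtained the operator norm rate of banded sample autocovariance matrices for a linear process of growing dimension. We give a short, self-contained proof. It uses one moment of order $\log p$, bounded by the multinomial theorem, and needs no large deviation theorem. It yields a finite sample bound in expectation under weaker conditions on the coefficients. The original statement omits two conditions that its proof uses. We make these explicit and show by examples that the statement is false without them.

**Key words and phrases.** Vector linear process, autocovariance matrix, banding, operator norm, convergence rate, moment inequality.

**AMS Subject Classifications.** Primary 62H12, 62M10; Secondary 60E15.

## 1 Introduction

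Vector linear processes include the moving average and causal autoregressive models of multivariate time series. When the dimension $p$ exceeds the sample size $n$, their sample autocovariance matrices have to be regularized. If the coordinates are ordered, this can be done by banding, which deletes the entries far from the diagonal.

[Bickel and Levina, 2008] proved the rate $(n^{-1}\log p)^{\alpha/(2\alpha+2)}$ for banding with independent observations, where $\alpha$ measures off-diagonal decay. Theorem 4.1 of [Bhattacharjee and Bose, 2014] extends this rate to linear processes. We call that paper [BB]. All numbers and comments refer to its version of August 31, 2013.

The proof in [BB] expands the estimation error over all pairs of lags and divides the permitted deviation among these infinitely many pairs. It bounds each tail probability, first in the Gaussian case and then in general, and sums the resulting double series. Together with the bias estimate, this takes seven lemmas (6.1 and 6.3–6.8). These rely on a cumulant theorem of [Saulis and Statulevičius, 1991] and on the concentration bound of Bickel and Levina.

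The later work known to us has different hypotheses. [Guo et al., 2016] treat autoregressions with exactly banded coefficients. [Chen et al., 2016] and [Shu and Nan, 2019] use inequalities for quadratic forms in independent scalar innovations, whereas here the coordinates of an innovation may be dependent. [Mendes and Lopes, 2023] allow dependent innovations. They use martingale approximation and the Beveridge–Nelson decomposition, and their entrywise bound has extra powers of $\log p$.

Our simplification is to estimate a single $L^q$ norm in place of tail probabilities. Each entry of the error is an absolutely summable combination of averages of lagged innovation products. Whatever the lag, such an average splits into two sums of independent variables. Thus one moment bound serves for all lags, and Minkowski's inequality adds them up. The division of the deviation, the double series, the cumulants and the separate Gaussian case are no longer needed.

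The ingredients have earlier sources. The split into bias and entrywise error is from [Bickel and Levina, 2008]. The expansion into innovation products is in [BB], as is a two-factor form of our bias estimate; see also [Jaffard, 1990] for off-diagonal decay of products. Splitting a sum into independent classes goes back to [Hoeffding, 1963]; see also [Janson, 2004]. Passing a norm through a linear filter is standard, as in Lemma 1 of [Mendes and Lopes, 2023]. Up to its constant, our Lemma 6.1 is a known consequence of [Latała, 1997], who also bounds a moment by a product over the summands; see [Kuchibhotla and Chakrabortty, 2022]. We prove it directly in a few lines.

Sections 2 and 3 describe the model and the parameter classes, and Section 4 states the results. Section 5 shows why the statement in [BB] needs two corrections. Section 6 contains the whole proof and does not depend on Section 5.

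## 2 The vector linear process

We observe $X_1,\dots,X_n$ from
$$X_t=\sum_{j=0}^\infty\psi_j\varepsilon_{t-j}.\tag{2.1}$$
Here the $\psi_j$ are $p\times p$ matrices, and the $\varepsilon_t=(\varepsilon_{t,a})_{a\le p}$, $t\in\mathbb Z$, are i.i.d. with mean zero and covariance matrix $\Sigma$. The dimension $p\ge2$, the coefficients and the law of $\varepsilon_t$ may all depend on $n$. For $0\le k<n$, put $N=n-k$ and
$$\Gamma_k=EX_tX_{t-k}'=\sum_{j\ge k}\psi_j\Sigma\psi_{j-k}',\qquad \hat\Gamma_k=\frac1N\sum_{t=k+1}^nX_tX_{t-k}'.\tag{2.2}$$
For real $m>0$, the banded matrix $B_m(M)$ has entries $M(a,b)\,I(|a-b|\le m)$.

## 3 Parameter classes

Let $\|M\|_2$ be the operator norm, $\|M\|_\infty$ the largest absolute entry and $\|M\|_{(1,1)}$ the largest absolute column sum. Write $|M|$ for the matrix of absolute values of the entries. Define
$$T(M,t)=\|M-B_t(M)\|_{(1,1)},\qquad \|M\|_S=\max\big(\|M\|_{(1,1)},\|M'\|_{(1,1)}\big),$$
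$$[M]=\sup_{t>0}\,t^\alpha\|M-B_t(M)\|_S,\qquad r_j=\|\psi_j\|_S,$$
where $\alpha>0$ is fixed. The norm $\|\cdot\|_S$ is submultiplicative and increases with the entries of $|M|$. Also,
$$\|M\|_2^2=\lambda_{\max}(M'M)\le\|M'\|_{(1,1)}\|M\|_{(1,1)}\le\|M\|_S^2.\tag{3.1}$$

The classes of [BB] are as follows. All constants, including the bounds on the series, are understood to be independent of $n$.

**(i) Innovation covariance.** $\Sigma\in\mathcal U$ if its eigenvalues lie in $(\epsilon,\epsilon^{-1})$, where $\epsilon>0$, and $T(\Sigma,t)\le Ct^{-\alpha}$ for all $t>0$.

**(ii) Decay in time.** $\{\psi_j\}\in\mathfrak I$ if $\sum_jr_j^\beta<\infty$ and $\sum_jr_j^{2(1-\beta)}j^\lambda<\infty$, where $0<\beta<1$ and $\lambda\ge0$.

**(iii) Decay in space.** Let $0<\eta<1$, $\nu>0$ and $w_j=(j\vee1)^\nu\eta^{-\alpha j}$. Then $\{\psi_j\}\in\mathcal G$ if $\sum_{j\ge k}r_jr_{j-k}w_j<\infty$ and, for all $j\ge0$ and $t>0$,
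$$T\Big(M,\;t\sum_{u=0}^j\eta^u\Big)\le Ct^{-\alpha}r_j(j\vee1)^\nu\sum_{u=0}^j\eta^{-u\alpha}\qquad\text{for }M=\psi_j\text{ and }M=\psi_j'.\tag{3.2}$$

We use weak inequalities and $j\vee1$ so that (3.2) can hold at $j=0$. This only enlarges the classes.

In [BB], condition (3.2) is displayed for $\psi_j$ alone. The condition on $\psi_j'$ is used tacitly in Lemma 6.4 and Section 6.1 there. Example 5.2 shows that it cannot be omitted.

## 4 Main results

Consider the following two tail conditions, each for some $c>0$:
$$\sup_{n,a}E\exp(c|\varepsilon_{t,a}|)<\infty,\tag{4.1}$$
$$\sup_{n,a}E\exp(c\,\varepsilon_{t,a}^2)<\infty.\tag{4.2}$$

**Theorem 4.1.** *Fix $k\ge0$. Let $\Sigma\in\mathcal U$ and $\{\psi_j\}\in\mathfrak I\cap\mathcal G$. Assume either*

*(a) condition (4.1) and $(\log p)^3=O(n)$, or*

*(b) condition (4.2) and $\log p=O(n)$.*

*Then, with $k_n=(n^{-1}\log p)^{-1/(2\alpha+2)}$,*
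$$E\|B_{k_n}(\hat\Gamma_k)-\Gamma_k\|_2=O\big(k_n^{-\alpha}\|\Sigma\|_{(1,1)}\big).$$
*In particular, the error is $O_p(k_n^{-\alpha}\|\Sigma\|_{(1,1)})$.*

**Remark 4.1.** The theorem in [BB] assumes an equivalent form of (4.1) and puts no restriction on $p$. In that generality it is false. Its proof, in Lemma 6.8 there, needs the moment generating function of squared coordinates, which is (4.2). Part (b) is therefore the theorem which that proof addresses. Part (a) keeps the printed tail condition. By Example 5.1, each part covers the entire range of $p$ in which the conclusion is true. The threshold $n^{1/3}$ for $\log p$ also appears as a sufficient condition in [Guo et al., 2016] and [Kuchibhotla and Chakrabortty, 2022].

Both parts follow from one inequality. Put
$$R=\sum_{j\ge0}r_j,\qquad D_k=\sum_{j\ge k}\big([\psi_j]\,r_{j-k}+r_j\,[\psi_{j-k}]\big).$$

**Theorem 4.2.** *Suppose that $R<\infty$ and that, for some $K>0$ and $\theta\in\{1,2\}$,*
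$$E\varepsilon_{t,a}^{2l}\le K^l(l!)^\theta\qquad\text{for all }a\le p\text{ and }l\ge1.\tag{4.3}$$
*Let $q=2\lceil\log p\rceil$ and $\delta_n=\max(\sqrt{q/N},\,q^\theta/N)$. Then for all $m>0$ and $0\le k<n$,*
$$E\|B_m(\hat\Gamma_k)-\Gamma_k\|_S\le60KR^2(2m+1)\delta_n+(3/m)^\alpha\big(D_k\|\Sigma\|_{(1,1)}+R^2[\Sigma]\big).$$

**Remark 4.2.** The classes $\mathfrak I$ and $\mathcal G$ serve only to bound $R$ and $D_k$. Thus the rate also holds for polynomially decaying coefficients such as $\psi_j=(j+1)^{-2}A$, with $A\neq0$ and $\|A\|_S$, $[A]$ bounded. The geometric weights $w_j$ exclude these from $\mathcal G$.

## 5 Examples

**Example 5.1. The growth conditions are necessary.** Suppose $(\log p)^3/n\to\infty$. (If this ratio is merely unbounded, pass to a subsequence.) Divide the coordinates into consecutive blocks $J$ of length $d=\lfloor k_n\rfloor+1$, the last possibly shorter. Let $X_t=\varepsilon_t$, where
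$$\varepsilon_{t,a}=s_{t,a}V_{t,J}/\sqrt2\qquad(a\in J).$$
The $s_{t,a}$ are uniform signs, the $V_{t,J}$ are standard exponential, and all are independent. Then $\Gamma_0=\Sigma=I$, and (4.1) and the class conditions hold.

For large $n$ there are at least $\sqrt p$ full blocks. Let $J$ be the one with the largest $V_{1,J}$. Then
$$P\big(V_{1,J}\le\tfrac14\log p\big)\le(1-p^{-1/4})^{\sqrt p}\to0.$$
Let $x$ be the unit vector with entries $s_{1,a}/\sqrt d$ on $J$ and zero elsewhere. Given $\varepsilon_1$, the variables $x'\varepsilon_t$, $t\ge2$, are i.i.d. with second moment $1$ and fourth moment at most $18$. Since $J\times J$ lies inside the band, Chebyshev's inequality gives
$$x'\big(B_{k_n}(\hat\Gamma_0)-I\big)x=\frac1n\sum_{t=1}^n(x'\varepsilon_t)^2-1=\frac{dV_{1,J}^2}{2n}+O_p(n^{-1/2}).$$
Now $d\ge k_n$ and $k_n^{\alpha+1}=\sqrt{n/\log p}$. Hence, with probability tending to one,
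$$k_n^\alpha\|B_{k_n}(\hat\Gamma_0)-\Gamma_0\|_2\ge\tfrac1{32}\sqrt{(\log p)^3/n}-1\to\infty.$$

For part (b), take $X_t=\varepsilon_t\sim N(0,I)$ and suppose $n^{-1}\log p\to\infty$. With probability tending to one, $\max_a\varepsilon_{1,a}^2\ge\log p$. The error is then at least $n^{-1}\log p-1$, which is of larger order than $k_n^{-\alpha}$.

**Example 5.2. Column decay alone is insufficient.** Let $p=n$, $d=\lfloor k_n\rfloor+1$ and $s=\lfloor d^{\min(\alpha,1)}\rfloor$. Let $H(1,b)=d^{-\alpha}$ for $d<b\le d+s$, with all other entries of $H$ zero. Take
$$X_t=\varepsilon_t+(I+H)\varepsilon_{t-1},\qquad\varepsilon_t\sim N(0,I).$$
Then $1\le r_1\le2$ and $T(\psi_1,t)\le d^{-\alpha}I(t<2d)\le2^\alpha t^{-\alpha}$. So every hypothesis of Theorem 4.1 holds, apart from (3.2) for $\psi_1'$.

Here $\Gamma_1=I+H$, and the $s$ nonzero entries of $H$ lie in one row, outside the band. Therefore
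$$\|B_{k_n}(\hat\Gamma_1)-\Gamma_1\|_2\ge\sqrt s\,d^{-\alpha}\asymp k_n^{-\alpha_*},\qquad\alpha_*=\alpha-\tfrac12\min(\alpha,1)<\alpha.$$
Remark 6.1 gives the matching upper bound.

## 6 Proofs

**Lemma 6.1.** *Let $\theta\in\{1,2\}$. Let $S$ be a sum of at most $N$ independent centred variables $Y_t$ with $E|Y_t|^l\le(l!)^\theta$ for all $l\ge2$. Then for even $q\ge2$,*
$$\|S\|_{L^q}\le2e\rho,\qquad\text{where }\rho=\max(\sqrt{Nq},\,q^\theta).$$

*Proof.* Put $z=q/(2\rho)$, so that $zq^{\theta-1}\le1/2$ and $4Nz^2\le q$. By the multinomial theorem, independence and $EY_t=0$,
$$\frac{z^q}{q!}ES^q=\sum_{\sum_tl_t=q}\ \prod_t\frac{z^{l_t}EY_t^{l_t}}{l_t!}\le\Big(1+\sum_{l=2}^qz^l(l!)^{\theta-1}\Big)^N.$$
For $2\le l\le q$ we have $l!\le2q^{l-2}$. So the inner sum is at most $2z^2\sum_{l\ge2}(zq^{\theta-1})^{l-2}\le4z^2$, and the right side is at most $e^{4Nz^2}\le e^q$. Since $q!\le q^q$, we get $ES^q\le(eq/z)^q=(2e\rho)^q$. $\square$

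**Lemma 6.2.** *Under the assumptions of Theorem 4.2, $E\|\hat\Gamma_k-\Gamma_k\|_\infty\le60KR^2\delta_n$.*

*Proof.* Let $\Delta=\hat\Gamma_k-\Gamma_k$. For each $a$ we have $\sum_{i,u}|\psi_i(a,u)|\le R$, so each coordinate of (2.1) converges absolutely in $L^{2q}$. Multiplying two coordinates and subtracting the mean gives, in $L^q$,
$$\Delta(a,b)=\sum_{i,j\ge0}\sum_{u,v=1}^p\psi_i(a,u)\psi_j(b,v)\,Z_{ijuv},\tag{6.1}$$
where
$$Z_{ijuv}=\frac1N\sum_{t=k+1}^n(W_t-EW_t),\qquad W_t=\varepsilon_{t-i,u}\,\varepsilon_{t-k-j,v}.$$

Fix $i,j,u,v$. By (4.3) and the Cauchy–Schwarz inequality, $E|W_t|^l\le K^l(l!)^\theta$. Centring at most doubles an $L^l$ norm, so $Y_t=(W_t-EW_t)/(2K)$ satisfies the moment condition of Lemma 6.1.

Let $h=|k+j-i|$. For $t\ne t'$, the products $W_t$ and $W_{t'}$ involve a common innovation vector only if $|t-t'|=h$. If $h=0$, the $W_t$ are therefore independent. If $h\ge1$, divide the indices $t$ into two classes by the parity of $\lfloor t/h\rfloor$. No two indices of a class differ by $h$. So the $W_t$ of a class depend on disjoint sets of innovations, and are independent. In either case, at most two applications of Lemma 6.1 give
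$$\|Z_{ijuv}\|_{L^q}\le2\cdot2K\cdot2e\rho/N=8eK\delta_n.$$

Minkowski's inequality in (6.1) now gives $\|\Delta(a,b)\|_{L^q}\le8eKR^2\delta_n$. Since $p^{2/q}\le e$,
$$E\|\Delta\|_\infty\le\Big(\sum_{a,b}E|\Delta(a,b)|^q\Big)^{1/q}\le8e^2KR^2\delta_n\le60KR^2\delta_n.\qquad\square$$

### 6.1 Proof of Theorem 4.2

Each row and each column of the band has at most $2m+1$ entries. Hence
$$\|B_m(\hat\Gamma_k)-\Gamma_k\|_S\le(2m+1)\|\hat\Gamma_k-\Gamma_k\|_\infty+\|\Gamma_k-B_m(\Gamma_k)\|_S.$$
Lemma 6.2 bounds the expectation of the first term.

For the second term, write $M^\sharp=M-B_{m/3}(M)$, so that $\|M^\sharp\|_S\le(3/m)^\alpha[M]$. If $|a-b|>m$, then for any $u,v$ one of $|a-u|$, $|u-v|$, $|v-b|$ exceeds $m/3$. Thus for any matrices $A$ and $F$, entry by entry,
$$|A\Sigma F-B_m(A\Sigma F)|\le|A^\sharp|\,|\Sigma|\,|F|+|A|\,|\Sigma^\sharp|\,|F|+|A|\,|\Sigma|\,|F^\sharp|.\tag{6.2}$$
Take $A=\psi_j$ and $F=\psi_{j-k}'$, apply $\|\cdot\|_S$, and sum over $j\ge k$. Since $\|\Sigma\|_S=\|\Sigma\|_{(1,1)}$ and $\sum_{j\ge k}r_jr_{j-k}\le R^2$, formula (2.2) gives
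$$\|\Gamma_k-B_m(\Gamma_k)\|_S\le(3/m)^\alpha\big(D_k\|\Sigma\|_{(1,1)}+R^2[\Sigma]\big).\qquad\square$$

### 6.2 Proof of Theorem 4.1

We bound the quantities in Theorem 4.2. The class $\mathcal U$ gives $[\Sigma]\le C$ and $\|\Sigma\|_{(1,1)}>\epsilon$. The class $\mathfrak I$ gives $R\le(\sum_jr_j^\beta)^{1/\beta}=O(1)$. Summing the two geometric series in (3.2) gives
$$[\psi_j]\le C_1r_jw_j,\qquad C_1=C(1-\eta)^{-\alpha}(1-\eta^\alpha)^{-1}.$$
As $w_j$ is increasing, $D_k\le2C_1\sum_{j\ge k}r_jr_{j-k}w_j=O(1)$.

Let $L\ge1$ be the supremum in (4.1) or (4.2), and recall that $x^l\le l!\,e^x$ for $x\ge0$. In case (a), take $x=c|\varepsilon_{t,a}|/2$ and square. This gives (4.3) with $\theta=2$ and $K=4L/c^2$. In case (b), take $x=c\,\varepsilon_{t,a}^2$. This gives (4.3) with $\theta=1$ and $K=L/c$.

In both cases $q^{2\theta-1}=O(N)$. Hence $\delta_n=O(\sqrt{n^{-1}\log p})=O(k_n^{-\alpha-1})$, and $k_n$ is bounded away from zero. With $m=k_n$, both terms in Theorem 4.2 are therefore $O(k_n^{-\alpha}\|\Sigma\|_{(1,1)})$. The theorem follows from (3.1) and Markov's inequality. $\square$

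**Remark 6.1.** Suppose (3.2) is assumed only for $\psi_j$, as displayed in [BB]. Then Theorem 4.1 holds with $k_n^{-\alpha_*}$ in place of $k_n^{-\alpha}$, and Example 5.2 shows that this is best possible.

Indeed, we still have $T(\psi_j,t)\le C_1r_jw_jt^{-\alpha}$ and $T(\psi_j',t)\le r_j$. The first bound implies $|\psi_j(a,b)|\le C_1r_jw_j|a-b|^{-\alpha}$ for $a\ne b$. When $\alpha>1$, summing along a row gives $T(\psi_j',t)=O(r_jw_jt^{1-\alpha})$. For every $\alpha>0$, the first inequality in (3.1) then yields
$$\big\|\,|\psi_j^\sharp|\,\big\|_2=O(r_jw_jm^{-\alpha_*}).$$
Now take operator norms in (6.2), using that $|M|\le P$ entrywise implies $\|M\|_2\le\|P\|_2$. Summing over $j\ge k$ bounds the bias at $m=k_n$ by $O(k_n^{-\alpha_*}\|\Sigma\|_{(1,1)})$. The random term is unchanged.
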